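# DONSKER CLASSES AND SHATTERING BY AVERAGES

Claude

*Autonomous unpublished manuscript*

Let $\mathscr F$ be a countable, uniformly bounded class of measurable functions on $X$, and let $\mathscr F^{[k]}$ consist of the averages $(f_1(x_1)+\cdots+f_k(x_k))/k$ on $X^k$, with $f_j\in\mathscr F$. It is proved that $\mathscr F$ is a Donsker class for a law $P$ if and only if, whenever $\varepsilon>0$ and $k=o(n)$, the class $\mathscr F^{[k]}$ shatters at scale $\varepsilon n^{-1/2}$ only $o(n)$, in probability, of $n$ independent points with law $P^k$. No pregaussian hypothesis is made. The criterion also holds for unbounded classes under two moment conditions which, after centering, are necessary. Imposed for every $P$, it characterizes the countable universal Donsker classes, a problem left open by Dudley (1987). Further, $\mathscr F$ is a uniform Donsker class if and only if the shattering dimension of $\mathscr F^{[k]}$ at scale $\varepsilon$, or its uniform entropy, is $o(\varepsilon^{-2})$ as $k\varepsilon^2\to0$. The universal property has no criterion of this second kind, since it is not a Borel, or even analytic, property of the class.

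*2020 Mathematics Subject Classification.* Primary 60F17, 60B12; secondary 60G15, 46B09, 03E15.

*Key words and phrases.* Central limit theorems, universal and uniform Donsker classes, shattering dimension, metric entropy.

## 0. Introduction

For the uniform law of large numbers, probability and combinatorics match exactly. A uniformly bounded, suitably measurable class obeys it for $P$ if and only if its entropy on a sample of size $n$, at each fixed scale, is $o(n)$ [Vapnik and Červonenkis (1981)]. There is an equivalent condition on shattering [Talagrand (1987a)]. The law holds uniformly in $P$ if and only if the shattering dimension is finite at every scale [Alon, Ben-David, Cesa-Bianchi and Haussler (1997)].

For the central limit theorem there is such a match for classes of sets, when all laws are considered together: up to measurability, the universal Donsker classes of sets are the Vapnik–Červonenkis classes. Dudley (1987) compared several sufficient conditions for classes of functions. He also proved that the entropy bound $\log D^{(2)}(\varepsilon,\mathscr F)=O(\varepsilon^{-2})$ is necessary, showed by examples that the entropy of $\mathscr F$ cannot decide the question, and left open the problem of a quantitative characterization.

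This paper shows that entropy and shattering do decide the question, if they are applied to averages of $k$ members of $\mathscr F$ acting on separate coordinates. The resulting condition has the form of the one for the law of large numbers. It involves one scale for each sample size, and no integral or chaining. In its shattering form it uses no metric on $\mathscr F$ at all.

The closest earlier results are as follows. For a fixed law, Giné and Zinn (1984) and Talagrand (1987b, 1988) characterized Donsker classes by the pregaussian property together with a condition on samples; see Ledoux and Talagrand (1991), Chapter 14. The pregaussian property is in turn described by majorizing measures [Talagrand (1987c)]. Giné and Zinn (1991) characterized uniform Donsker classes by Gaussian processes. Pisier (1984) and Zinn (1990) related universal boundedness of empirical processes to operators of type 2. On the combinatorial side, after Talagrand (2003) and Mendelson and Vershynin (2003), Rudelson and Vershynin (2006) proved that integrability of the square root of the shattering dimension suffices for the uniform Donsker property. That condition is not necessary.

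The method has several antecedents. An average of randomly rotated copies of a convex body in $\mathbb R^n$ is nearly round once the number of copies exceeds a multiple of $n(\text{diameter}/\text{Gaussian width})^2$ [Bourgain, Lindenstrauss and Milman (1988), Milman and Schechtman (1997)]. Here independent samples replace rotations, and a cube replaces the ball. The averaging estimate is of the kind due to Maurey and used in Dudley (1987), Section 5. Upper bounds on shattering for averaged classes appear in Ben Yaacov (2009) and Anderson and Benedikt (2025). With $k$ unrestricted (Theorem 1.5), the converse is close to the familiar passage from a Banach space $E$ to $L^2(E)$, which turns an average over signs into a minimum. The main point below is that the restriction $k=o(n)$ detects exactly the failure of the central limit theorem.

Here is the terminology. All classes are nonempty and **countable**, and consist of measurable real functions on a measurable space $(X,\mathscr A)$. Thus Dudley's other question, on the weakest measurability hypotheses, is not treated. For a law $P$ with empirical measures $P_n$, let $Pf:=\int f\,dP$ and $\nu_n:=n^{1/2}(P_n-P)$. Let $G_P$ be the centered Gaussian process with covariance $Pfg-PfPg$. A class $\mathscr F\subset\mathscr L^2(P)$ is *$P$-Donsker* if $\nu_n$ converges in law in $\ell^\infty(\mathscr F)$ to a tight version of $G_P$. It is *universal Donsker* if this holds for every $P$. It is *uniform Donsker*, in the sense of Giné and Zinn (1991), if the convergence and the boundedness and continuity of $G_P$ are all uniform in $P$.

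Write $\|\cdot\|_Q$ for the $L^2(Q)$ norm and $\operatorname{diam}_Q$ for the corresponding diameter, and set
$$\mathscr F_{\delta,Q}:=\{f-g:\ f,g\in\mathscr F,\ \|f-g\|_Q\le\delta\}.$$
Let $D^{(2)}(\varepsilon,\mathscr F,Q)$ be the largest number of members of $\mathscr F$ at mutual distances $>\varepsilon$ in $L^2(Q)$. Let $D^{(2)}(\varepsilon,\mathscr F)$ be its supremum over laws $Q$ of finite support.

Let $W_Q$ be the isonormal process on $L^2(Q)$, and $w_Q(B):=E\sup_{f\in B}W_Q(f)$. Sudakov's inequality says that, for an absolute constant $C$,
$$\varepsilon^2\log D^{(2)}(\varepsilon,B,Q)\le C\,w_Q(B)^2. \tag{0.1}$$
By Gaussian concentration, if all members of $B_1,\dots,B_N$ have norm at most $\delta$, then
$$w_Q\Big(\bigcup_aB_a\Big)\le\max_aw_Q(B_a)+\delta(2\log N)^{1/2}. \tag{0.2}$$
For both see Ledoux and Talagrand (1991), Chapter 3. The theorem of Giné and Zinn (1991) states that a uniformly bounded class is uniform Donsker if and only if, with suprema over laws of finite support,
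$$\sup_Qw_Q(\mathscr F)<\infty\quad\text{and}\quad\lim_{\delta\downarrow0}\sup_Qw_Q(\mathscr F_{\delta,Q})=0. \tag{0.3}$$

The sections to follow are: 1. The conditions and the main theorems. 2. Upper bounds. 3. Shattering by averages. 4. The criterion for a fixed law. 5. Criteria free of the law. 6. Sharpness.

## 1. The conditions and the main theorems

DEFINITIONS. A class $\mathscr G$ *shatters* points $z_1,\dots,z_d$ *at scale* $t>0$ if there are real numbers $h_1,\dots,h_d$ such that for every $s\in\{-1,1\}^d$, some $g\in\mathscr G$ satisfies
$$s_i\,(g(z_i)-h_i)\ge t,\qquad i=1,\dots,d.$$
The supremum of such $d$ is the *shattering dimension* $S(t,\mathscr G)$.

The $k$th *additive class* of $\mathscr F$ is
$$\mathscr F^{[k]}:=\Big\{(x_1,\dots,x_k)\mapsto\frac1k\sum_{j=1}^kf_j(x_j):\ f_1,\dots,f_k\in\mathscr F\Big\}.$$

Given $P$, take an $n\times k$ array of independent variables $X_{ij}$ with law $P$. Its rows $Z_1,\dots,Z_n$ are a sample from $P^k$. Call their empirical measure $Q_{n,k}$. Let $S_{n,k}(\varepsilon)$ be the largest number of rows shattered by $\mathscr F^{[k]}$ at scale $\varepsilon n^{-1/2}$, and let
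$$H_{n,k}(\varepsilon):=\log D^{(2)}\big(\varepsilon n^{-1/2},\mathscr F^{[k]},Q_{n,k}\big).$$
Both are measurable, since $\mathscr F^{[k]}$ is countable.

With $F:=\sup_{f\in\mathscr F}|f|$, consider the moment conditions
$$\sup_{f\in\mathscr F}Pf^2<\infty,\qquad u^2P(F>u)\to0\ \text{ as }u\to\infty. \tag{1.1}$$
They hold for uniformly bounded classes. They also hold for $\{f-Pf:f\in\mathscr F\}$ whenever $\mathscr F$ is $P$-Donsker [van der Vaart and Wellner (1996), Corollary 2.3.13, for the second]. Centering does not affect the Donsker property, so no Donsker class is lost by assuming them.

**(1.2) THEOREM.** *Let $\mathscr F$ be a countable class satisfying* (1.1) *for a law $P$. The following are equivalent.*

a) *$\mathscr F$ is $P$-Donsker.*

b) *For every $\varepsilon>0$ and every sequence of positive integers $k(n)=o(n)$, $H_{n,k(n)}(\varepsilon)/n\to0$ in probability.*

c) *For all such $\varepsilon$ and $k(n)$, $S_{n,k(n)}(\varepsilon)/n\to0$ in probability.*

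d) *For all such $\varepsilon$ and $k(n)$, $\limsup_n\Pr\{S_{n,k(n)}(\varepsilon)\ge n/4\}<1$.*

A universal Donsker class is uniformly bounded up to additive constants [Dudley (1987), Proposition 1.1]. This gives:

**(1.3) COROLLARY.** *A countable class $\mathscr F$ is universal Donsker if and only if $\sup_{f\in\mathscr F}(\sup f-\inf f)<\infty$ and the class $\{f-\inf f:f\in\mathscr F\}$ satisfies* (1.2c) *for every law $P$.*

The next two criteria mention neither laws nor random samples in their shattering forms.

**(1.4) THEOREM.** *For a countable, uniformly bounded class $\mathscr F$, the following are equivalent.*

a) *$\mathscr F$ is uniform Donsker.*

b) *$\varepsilon^2\log D^{(2)}(\varepsilon,\mathscr F^{[k]})\to0$ as $k\varepsilon^2\to0$.*

c) *$\varepsilon^2S(\varepsilon,\mathscr F^{[k]})\to0$ as $k\varepsilon^2\to0$.*

In these limits $k\ge1$ and $\varepsilon>0$ both vary.

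**(1.5) THEOREM.** *Let $\mathscr F$ be countable and uniformly bounded, and let $\tau:=\sup_Qw_Q(\mathscr F)$, over laws of finite support. Then*
$$\frac{\tau^2}{36}\le\sup_{k,\varepsilon}\varepsilon^2S(\varepsilon,\mathscr F^{[k]})\le8\sup_{k,\varepsilon}\varepsilon^2\log D^{(2)}(\varepsilon,\mathscr F^{[k]})\le8C\tau^2 .$$
*These quantities are finite if and only if $\mathscr F$ is $P$-Donsker for every discrete law $P$.*

A discrete law means a countable mixture of point masses. Thus on a countable sample space, Dudley's necessary condition becomes sufficient when it is required uniformly over the additive classes.

The universal Donsker property lies between the properties in Theorems 1.4 and 1.5, and one might expect an intermediate growth condition to characterize it. None does. Let $K$ be the Cantor set and $\mathscr S$ the Polish space of sequences of continuous functions from $K$ into $[-1,1]$, with the product of the uniform topologies.

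**(1.6) THEOREM.** *The set of sequences in $\mathscr S$ which form universal Donsker classes is not analytic, and in particular not Borel.*

Each $D^{(2)}(\varepsilon,\mathscr F^{[k]})$ is lower semicontinuous on $\mathscr S$. Conditions formed from such quantities by countably many limit operations are therefore Borel. In this sense the quantifier over laws in Corollary 1.3 cannot be removed.

Theorem 1.2 also applies to random vectors.

**(1.7) COROLLARY.** *Let $\xi$ be a centered random vector in a separable Banach space, with $E\varphi(\xi)^2<\infty$ for each continuous linear functional $\varphi$, and $u^2\Pr\{\|\xi\|>u\}\to0$. Let $\xi_{ij}$ be independent copies of $\xi$. Then $\xi$ satisfies the central limit theorem if and only if, for every $\varepsilon>0$ and $k=k(n)=o(n)$, the probability tends to $0$ that some $J\subset\{1,\dots,n\}$ with $|J|\ge n/4$ satisfies*
$$\frac1k\sum_{j=1}^k\Big\|\sum_{i\in J}a_i\xi_{ij}\Big\|\ge\varepsilon n^{-1/2}\sum_{i\in J}|a_i|\qquad\text{for all real }a_i .$$

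## 2. Upper bounds

Two lemmas give the necessity of all the conditions.

**(2.1) LEMMA.** *Let $Q$ be a law of finite support on $X^k$, with marginals $Q^1,\dots,Q^k$. Suppose that $\mathscr F\subset N_j+R_j$ for each $j$, where $N_j$ is finite. Then*
$$\log D^{(2)}(t,\mathscr F^{[k]},Q)\le\sum_{j=1}^k\log|N_j|+\frac C{t^2}\Big(\frac1k\sum_{j=1}^kw_{Q^j}(R_j)\Big)^2 .$$

PROOF. The class $\mathscr F^{[k]}$ is covered by $\prod_j|N_j|$ translates of
$$R:=\Big\{k^{-1}\sum_jr_j(x_j):\ r_j\in R_j\Big\}.$$
On functions of the $j$th coordinate, $W_Q$ is isonormal for $Q^j$. So $w_Q(R)\le k^{-1}\sum_jw_{Q^j}(R_j)$. Apply (0.1) to each translate. □

**(2.2) LEMMA.** *If $\mathscr G$ shatters $d\ge1$ of the points $z_1,\dots,z_n$ at scale $t$, and $Q:=n^{-1}\sum_i\delta_{z_i}$, then*
$$\log D^{(2)}\big(t(d/n)^{1/2},\mathscr G,Q\big)\ge d/8.$$

PROOF. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{-1,1\}^d$. So there are at least $e^{d/8}$ sign vectors, any two of which differ in more than $d/4$ places. The corresponding functions differ by at least $2t$ at each such place. □

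PROOF THAT a) ⇒ b) ⇒ c) ⇒ d) IN THEOREM 1.2. Assume a). Then $\mathscr F$ is totally bounded in $L^2(P)$, since the means $Pf$ are bounded. Asymptotic equicontinuity holds in mean and with Gaussian multipliers:
$$\lim_{\delta\downarrow0}\limsup_nE\,w_{P_n}(\mathscr F_{\delta,P})=0. \tag{2.3}$$
See Giné and Zinn (1984), or van der Vaart and Wellner (1996), Lemmas 2.3.6, 2.3.11 and 2.9.1. (Centering the members of $\mathscr F_{\delta,P}$ changes the expectation by at most $\delta$.)

Fix $\delta>0$ and a finite $\delta$-net $N\subset\mathscr F$. In Lemma 2.1 take $N_j=N$, $R_j=\mathscr F_{\delta,P}$ and $Q=Q_{n,k}$. The marginals of $Q$ are copies of $P_n$, so
$$H_{n,k}(\varepsilon)/n\le(k/n)\log|N|+C\varepsilon^{-2}V^2,$$
where $V\ge0$ and $EV=Ew_{P_n}(\mathscr F_{\delta,P})$. Now b) follows from Markov's inequality and (2.3), letting $n\to\infty$ and then $\delta\downarrow0$.

By Lemma 2.2, $S_{n,k}(\varepsilon)\ge\eta n>0$ implies $H_{n,k}(\varepsilon\eta^{1/2})\ge\eta n/8$. So b) implies c), and c) clearly implies d). □

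## 3. Shattering by averages

For independent $X_i,X_i'$ with law $P$, define the two-sample mean
$$\Delta_m(B):=\Delta_m(B,P):=m^{-1/2}E\sup_{f\in B}\sum_{i=1}^m\big(f(X_i)-f(X_i')\big).$$
It is unchanged if $B$ is replaced by $-B$ or translated by a fixed integrable function. If $f_0\in B$, Jensen's inequality, applied to the two nonnegative one-sided suprema, gives
$$E\sup_{f\in B}|\nu_m(f-f_0)|\le2\Delta_m(B). \tag{3.1}$$

The next proposition converts $\Delta_m(B)$ into shattering at a single scale. The number of summands needed is small compared with $n$ when $B$ has small diameter compared with $\Delta_m(B)$.

**(3.2) PROPOSITION.** *Let $B$ be a finite class with $|f|\le M$ for $f\in B$. Let $n=2m\ge400$, and suppose $\Delta:=\Delta_m(B,P)>0$. Set $\rho:=\operatorname{diam}_PB$ and*
$$v:=\rho^2+8M(\Delta+\rho)m^{-1/2}.$$
*Then for each $k$, with probability at least $1-1600\,nv/(k\Delta^2)$, the class $B^{[k]}$ shatters more than $3n/10$ of the rows $Z_1,\dots,Z_n$ at scale $\Delta/(3n^{1/2})$.*

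PROOF. Fix $f_0\in B$ and let $U:=B-f_0$. The first step is the bound
$$E\max_{u\in U}\sum_{i=1}^nu(X_i)^2\le nv. \tag{3.3}$$
Let $e_i$ be independent random signs. The function $y\mapsto y^2$ is $4M$-Lipschitz on $[-2M,2M]$. So symmetrization and the one-sided contraction inequality [Ledoux and Talagrand (1991), proof of Theorem 4.12] give
$$E\max_u\sum_{i\le m}u(X_i)^2\le m\rho^2+8M\,E\max_u\sum_{i\le m}e_iu(X_i).$$
Since $|Pu|\le\rho$, Jensen's inequality bounds the last expectation by
$$E\max_u\sum_{i\le m}e_i\big(u(X_i)-u(X_i')\big)+\rho m^{1/2}=m^{1/2}(\Delta+\rho).$$
Adding the bounds for the two halves of the sample gives (3.3).

Order $B$. Call $s\in\{-1,1\}^n$ *balanced* if $\sum_is_i=0$. For such $s$ and $x\in X^n$, let $f_{s,x}$ be the first member of $B$ maximizing $\sum_is_if(x_i)$, and let $u_{s,x}:=f_{s,x}-f_0$. This choice is unchanged when $s$ and $x$ are permuted together. Hence, for $\mathbf X=(X_1,\dots,X_n)$, the number $Eu_{s,\mathbf X}(X_i)$ depends on the pair $(s,i)$ only through $s_i$. Write it as $c+as_i$. Multiplying by $s_i$ and summing gives $na=m^{1/2}\Delta$, that is,
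$$a=\Delta/(2n)^{1/2}.$$

Let $\mathbf X^1,\dots,\mathbf X^k$ be the columns of the array. Define
$$g_s(x_1,\dots,x_k):=\frac1k\sum_{j=1}^kf_{s,\mathbf X^j}(x_j),\qquad h_i:=c+\frac1k\sum_{j=1}^kf_0(X_{ij}).$$
Then $g_s\in B^{[k]}$, and the levels $h_i$ do not depend on $s$. The error
$$d_i(s):=g_s(Z_i)-h_i-as_i=\frac1k\sum_{j=1}^k\big(u_{s,\mathbf X^j}(X_{ij})-c-as_i\big)$$
is an average of $k$ independent centered variables. By (3.3), $E\sum_id_i(s)^2\le nv/k$.

Let $I(s):=\{i:|d_i(s)|>a/2\}$, and call $s$ *good* if $|I(s)|\le n/100$. We have
$$E|I(s)|\le\frac{4nv}{ka^2}=\frac{8n^2v}{k\Delta^2}.$$
So each balanced $s$ fails to be good with probability at most $800nv/(k\Delta^2)$. By Markov's inequality again, at least half of the balanced vectors are good, except with probability at most $1600nv/(k\Delta^2)$. Fix an array for which this happens. It has at least $2^n/(2n+2)$ good vectors.

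The binary entropy bound for binomial sums gives
$$\sum_{r\le n/100}\binom nr2^r\le2^{0.091n},\qquad\sum_{r\le3n/10}\binom nr\le2^{0.882n}.$$
By the first inequality, there is a family of at least $2^{0.909n}/(2n+2)$ good vectors having the same set $I(s)=I$ and the same signs on $I$. For $n\ge400$ this number exceeds $2^{0.882n}$. By the second inequality and the lemma of Sauer (1972), the family realizes all sign patterns on some set $J$ with $|J|>3n/10$.

The signs are constant on $I$, so $J\cap I=\varnothing$. Hence for every $s$ in the family and every $i\in J$,
$$s_i\big(g_s(Z_i)-h_i\big)\ge a/2\ge\Delta/(3n^{1/2}).\qquad\square$$

Call a sequence $(B_l,P_l,m_l)$ of finite classes, laws and integers *thin* if $m_l\to\infty$ and, with $\Delta_l:=\Delta_{m_l}(B_l,P_l)$,
$$\inf_l\Delta_l>0,\qquad\operatorname{diam}_{P_l}(B_l)/\Delta_l\to0 .$$

**(3.4) COROLLARY.** *Let $(B_l,P_l,m_l)$ be thin, with $|f|\le M_l=o(m_l^{1/2})$ for $f\in B_l$. Let $n_l:=2m_l$. Then there are $\varepsilon>0$ and $k_l=o(n_l)$ such that, with probability tending to $1$, $B_l^{[k_l]}$ shatters at scale $\varepsilon n_l^{-1/2}$ more than $3n_l/10$ of $n_l$ independent points with law $P_l^{k_l}$.*

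PROOF. In Proposition 3.2, the ratio $\gamma_l:=v_l/\Delta_l^2$ is positive and tends to $0$. Take $k_l:=\lceil n_l\gamma_l^{1/2}\rceil$ and $\varepsilon:=\inf_l\Delta_l/3$. The exceptional probability is at most $1600\gamma_l^{1/2}$. □

## 4. The criterion for a fixed law

It remains to show that thin sequences are the only obstruction to the central limit theorem. Let $N_P(\delta)$ be the least number of sets of $L^2(P)$ diameter at most $\delta$ needed to cover $\mathscr F$.

For finite $B\subset\mathscr L^2(P)$, the multivariate central limit theorem and uniform integrability give $\Delta_m(B)\to2^{1/2}E\max_BG_P$. Also $W_P$ has the law of $f\mapsto G_P(f)+\zeta Pf$, with $\zeta$ an independent standard normal variable. Thus
$$\lim_{m\to\infty}\Delta_m(B,P)\ge2^{1/2}\big(w_P(B)-\operatorname{diam}_PB\big). \tag{4.1}$$

**(4.2) LEMMA.** *Let $\mathscr P$ be a family of laws with $\sup_{P\in\mathscr P}\sup_{f\in\mathscr F}Pf^2<\infty$. Suppose there is no thin sequence with $B_l\subset\mathscr F$ and $P_l\in\mathscr P$. Then $\sup_{P\in\mathscr P}w_P(\mathscr F)<\infty$. Moreover, as $\delta\downarrow0$, uniformly in $P\in\mathscr P$,*
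$$\delta^2\log N_P(\delta)\to0\quad\text{and}\quad w_P(\mathscr F_{\delta,P})\to0 .$$

PROOF. Let $\omega(\delta)$ be the supremum of $w_P(B)$ over $P\in\mathscr P$ and finite $B\subset\mathscr F$ with $\operatorname{diam}_PB\le\delta$. By monotone convergence, infinite $B$ may also be allowed.

Suppose $\omega$ were unbounded, or $\omega(0+)>0$. Since diameters are bounded, in either case there would be finite $B_l$ and laws $P_l$ with $w_{P_l}(B_l)$ bounded away from $0$ and $\operatorname{diam}_{P_l}(B_l)/w_{P_l}(B_l)\to0$. By (4.1), large enough $m_l$ would then give a thin sequence. So $\omega$ is bounded and $\omega(0+)=0$. The first assertion follows.

By (0.1), a subset of $\mathscr F$ of diameter at most $2\delta$ is covered by at most $\exp(4C\omega(2\delta)^2/\delta^2)$ balls of radius $\delta/2$. Hence
$$\log N_P(\delta)\le\log N_P(2\delta)+4C\omega(2\delta)^2/\delta^2.$$
Iterating until the diameter of $\mathscr F$ is reached gives
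$$\delta^2\log N_P(\delta)\le\beta(\delta):=4C\sum_{j\ge0}4^{-j}\omega(2^{j+1}\delta)^2 ,$$
and $\beta(\delta)\to0$ by dominated convergence.

Finally, partition $\mathscr F$ into $N_P(\delta)$ sets $B_a$ of diameter at most $\delta$. Then $\mathscr F_{\delta,P}$ is covered by the sets $B_a-B_b$ which meet it. Each of these has $w_P\le2\omega(\delta)$, and its members have norm at most $3\delta$. By (0.2),
$$w_P(\mathscr F_{\delta,P})\le2\omega(\delta)+6\beta(\delta)^{1/2}.\qquad\square$$

PROOF THAT d) ⇒ a) IN THEOREM 1.2. By (1.1), $P(F1_{\{F>u\}})=o(1/u)$. So we can choose $M_m=o(m^{1/2})$ such that
$$mP(F>M_m)\to0,\qquad r_m:=m^{1/2}P\big(F1_{\{F>M_m\}}\big)\to0 .$$
Indeed, both limits hold for $M_m=\lambda m^{1/2}$ with any fixed $\lambda>0$, and $\lambda$ may be decreased slowly to $0$.

Given $m$, write $f':=f1_{\{F\le M_m\}}$ and $B':=\{f':f\in B\}$. Truncation does not increase diameters, and
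$$|\Delta_m(B')-\Delta_m(B)|\le2r_m,\qquad E\sup_{f\in\mathscr F}|\nu_m(f-f')|\le2r_m . \tag{4.3}$$

First we show that there is no thin sequence $(B_l,P,m_l)$ with $B_l\subset\mathscr F$. If there were, we could take $m_l$ strictly increasing. By (4.3), after dropping finitely many terms, $(B_l',P,m_l)$ would be thin too. Apply Corollary 3.4 to it.

The expected proportion of rows having an entry with $F>M_{m_l}$ is at most $k_lP(F>M_{m_l})$, which tends to $0$. On all other rows truncation changes nothing. Therefore
$$\Pr\{S_{n_l,k_l}(\varepsilon)\ge n_l/4\}\to1.$$
Setting $k(n_l):=k_l$, and $k(n):=1$ for other $n$, contradicts d).

The absence of thin sequences has two consequences. By Lemma 4.2, $\delta^2\log N_P(\delta)\to0$. Also
$$\alpha(\delta):=\limsup_m\ \sup\{\Delta_m(B):B\subset\mathscr F,\ \operatorname{diam}_PB\le\delta\}\to0\quad\text{as }\delta\downarrow0.$$
Otherwise, approximating $\Delta_m(B)$ by finite subclasses would yield a thin sequence.

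Fix a small $\delta$. Partition $\mathscr F$ into $N:=N_P(\delta)$ nonempty sets $B_a$ of diameter at most $\delta$, choose $f_a\in B_a$, and let
$$Y_a:=\sup_{f\in B_a}|\nu_m(f'-f_a')| .$$
By (3.1) and (4.3), $\limsup_mEY_a\le2\alpha(\delta)$. The functions $f'-f_a'$ have variance at most $\delta^2$, and after centering they are bounded by $4M_m$. Talagrand's inequality, in the form of Bousquet (2002), gives for $x>0$
$$\Pr\big\{Y_a>2EY_a+\delta(2x)^{1/2}+6M_mxm^{-1/2}\big\}\le e^{-x}.$$
Take $x:=\log N+1/\delta$ and sum over $a$. Using (4.3) to remove the truncation, we get
$$\limsup_m\Pr\Big\{\max_a\sup_{f\in B_a}|\nu_m(f-f_a)|>4\alpha(\delta)+(2\delta^2\log N+2\delta)^{1/2}+\delta\Big\}\le e^{-1/\delta}.$$
Both the threshold and the right side tend to $0$ with $\delta$. This is the finite partition criterion for asymptotic tightness [van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.6]. The finite-dimensional laws converge, so $\mathscr F$ is $P$-Donsker. This proves Theorem 1.2 and Corollary 1.3. □

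PROOF OF COROLLARY 1.7. Let $\mathscr F$ be a countable weak\* dense subset of the dual unit ball. The Banach space embeds isometrically as a closed subspace of $\ell^\infty(\mathscr F)$, so $\xi$ satisfies the central limit theorem if and only if $\mathscr F$ is Donsker for its law. Condition (1.1) holds, its first part by the closed graph theorem.

Suppose the rows indexed by $J$ are shattered at scale $t$. Subtracting the functions for the patterns $(\operatorname{sgn}a_i)$ and $(-\operatorname{sgn}a_i)$ gives the displayed inequality with constant $t$.

Conversely, suppose that inequality holds with constant $t$. The Hahn–Banach theorem provides, for each $s$, functionals $\varphi_1,\dots,\varphi_k$ of norm at most $1$ with $k^{-1}\sum_j\varphi_j(\xi_{ij})=ts_i$ for $i\in J$. Approximating them from $\mathscr F$ gives shattering at scale $t/2$. Now apply Theorem 1.2. □

## 5. Criteria free of the law

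By scaling, assume in this section that $|f|\le1$ for $f\in\mathscr F$. Let $\tau$ be as in Theorem 1.5. Lemma 2.2, with $d=n$, gives
$$S(\varepsilon,\mathscr G)\le8\log D^{(2)}(\varepsilon,\mathscr G). \tag{5.1}$$

PROOF OF THEOREM 1.4. Assume a), so that (0.3) holds. Given $Q$ of finite support on $X^k$ and $\delta>0$, let $N_j$ be a maximal $\delta$-separated subset of $\mathscr F$ in $L^2(Q^j)$, and let $R_j:=\mathscr F_{\delta,Q^j}$. By (0.1), $\log|N_j|\le C\tau^2/\delta^2$. Lemma 2.1 yields
$$\varepsilon^2\log D^{(2)}(\varepsilon,\mathscr F^{[k]})\le Ck\varepsilon^2\tau^2/\delta^2+C\sup_Qw_Q(\mathscr F_{\delta,Q})^2,$$
the supremum being over laws of finite support on $X$. This proves b). By (5.1), b) implies c).

Assume c), and let $\mathscr P$ consist of the laws of finite support. Suppose there were a thin sequence with $B_l\subset\mathscr F$ and $P_l\in\mathscr P$. With $t_l:=\varepsilon n_l^{-1/2}$, Corollary 3.4 would give $k_lt_l^2\to0$ and, for large $l$,
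$$t_l^2S(t_l,\mathscr F^{[k_l]})\ge3\varepsilon^2/10.$$
This contradicts c). So Lemma 4.2 applies and gives (0.3), which is a). □

PROOF OF THEOREM 1.5. The last two inequalities follow from (5.1) and from Lemma 2.1 with $N_j=\{0\}$ and $R_j=\mathscr F$.

For the first, let $\Sigma:=\sup_{k,\varepsilon}\varepsilon^2S(\varepsilon,\mathscr F^{[k]})$. Take a finite $B\subset\mathscr F$ and a law $Q$ of finite support. Proposition 3.2, with $k$ large, gives $\Delta_m(B,Q)^2\le30\Sigma$ for $m\ge200$. Two functions with $f(x)\ne g(x)$ shatter $x$ at scale $|f(x)-g(x)|/2$, so $\operatorname{diam}_QB\le2\Sigma^{1/2}$. By (4.1),
$$w_Q(B)\le(15^{1/2}+2)\Sigma^{1/2}\le6\Sigma^{1/2}.$$

The equivalence of $\tau<\infty$ with the Donsker property for discrete laws is essentially known [compare Pisier (1984) and Zinn (1990)]. Here is a proof.

Suppose $\tau<\infty$. For any law $P$ and measurable $A$, symmetrize with Gaussian multipliers and condition on the observations. The resulting process is $P_n(A)^{1/2}W_Q$, where $Q$ is the empirical measure of the observations in $A$. Hence
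$$E\sup_{f\in\mathscr F}|\nu_n(f1_A)|\le(2\pi)^{1/2}(2\tau+1)P(A)^{1/2}.$$
If $P$ is discrete, choose $A$ to have small probability and to contain all but finitely many atoms. Off $A$ the class is bounded and finite dimensional, so the finite partition criterion applies.

If $\tau=\infty$, argue as in Dudley (1987), Proposition 6.2. Take $Q_j$ with $w_{Q_j}(\mathscr F)\ge2^j$, and let $P:=\sum_{j\ge1}2^{-j}Q_j$. Then $w_P(\mathscr F)\ge2^{-j/2}w_{Q_j}(\mathscr F)\to\infty$. So $G_P$ has no bounded version on $\mathscr F$. □

## 6. Sharpness

The range $k=o(n)$ cannot be enlarged to $k=O(n)$. Let $\mathscr F$ consist of two bounded functions whose difference is not a.s. constant. Then $\Delta_m(\mathscr F)$ has a positive limit, and Proposition 3.2 shows that (1.2c) fails when $k$ is a sufficiently large fixed multiple of $n$.

Nor can the range be reduced to any one sequence. In particular, bounded $k$ does not suffice.

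**(6.1) PROPOSITION.** *Given positive integers $\kappa(n)=o(n)$, there is a countable, uniformly bounded class which is not universal Donsker, but satisfies* (1.2b) *and* (1.2c) *for every law and every sequence $k(n)\le\kappa(n)$.*

PROOF. Choose integers $N_1\ge4$ and $N_l\ge4N_{l-1}$ so that, for $l\ge2$,
$$\kappa(n)N_{l-1}\le n/l\quad\text{whenever }n>N_l.$$
On $X:=\prod_l\{1,\dots,N_l\}$, let $\mathscr F$ consist of the finite sums
$$\sum_l\frac{\varphi_l(x_l)}{lN_l^{1/2}},$$
where $\varphi_l$ takes values in $\{-1,0,1\}$. These sums are bounded by $1$. For the product $P$ of the uniform laws,
$$E\sup_{\mathscr F}G_P=\sum_ll^{-1}(2/\pi)^{1/2}(1-1/N_l)^{1/2}=\infty .$$
So $\mathscr F$ is not $P$-Donsker.

Suppose $N_l<n\le N_{l+1}$, with $l\ge2$. The terms of index less than $l$ form a set of at most $\exp(2N_{l-1})$ functions. Let $R$ be the class of sums of the remaining terms, and $Q$ the empirical measure of any $n$ points.

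By the Cauchy–Schwarz inequality, the term of index $l$ contributes at most $1/l$ to $w_Q(R)$. The later terms have sum bounded by $2/(ln^{1/2})$, so they contribute at most $2/l$. Lemma 2.1 now gives, for $k\le\kappa(n)$ and every array,
$$H_{n,k}(\varepsilon)/n\le2/l+9C/(\varepsilon l)^2 ,$$
which tends to $0$. Lemma 2.2 gives the assertion on shattering. □

PROOF OF THEOREM 1.6. Identify $K$ with $\{0,1\}^{\mathbb N}\times\{0,1\}^{\mathbb N}$, with points $(x,y)$. For a finite sequence $\sigma=(a_1,\dots,a_r)$ of nonnegative integers, let $U(\sigma)$ be the clopen set of $(x,y)$ such that $y$ begins with $0^{a_1}1\cdots0^{a_r}1$. The immediate extensions of $\sigma$ give disjoint subsets of $U(\sigma)$.

Enumerate all finite sequences as $\sigma_1,\sigma_2,\dots$, and let
$$\mathscr G_m:=\big\{2^{-m/2}\varphi(x_1,\dots,x_m)1_{U(\sigma_m)}:\ \varphi:\{0,1\}^m\to\{-1,1\}\big\}.$$
For a tree $T$, that is, a set of finite sequences closed under taking initial segments, let
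$$\mathscr F_T:=\{0\}\cup\bigcup_{\sigma_m\in T}\mathscr G_m .$$
List $0$ and then the members of $\mathscr G_1,\mathscr G_2,\dots$, replacing those of $\mathscr G_m$ by $0$ when $\sigma_m\notin T$. This defines a continuous map from trees into $\mathscr S$. The trees with no infinite branch form a nonanalytic set [Kechris (1995), Theorem 27.1]. So it suffices to show that $\mathscr F_T$ is universal Donsker exactly when $T$ has no infinite branch.

For any law $P$, let
$$V_m:=\sup_{f\in\mathscr G_m}|\nu_n(f)|=2^{-m/2}\sum_A|\nu_n(A\cap U(\sigma_m))|,$$
where $A$ runs over the $2^m$ cylinders determined by $x_1,\dots,x_m$. The Cauchy–Schwarz inequality gives $EV_m\le P(U(\sigma_m))^{1/2}$. Changing one observation changes $V_m$ by at most $2\cdot2^{-m/2}n^{-1/2}$, so the bounded differences inequality gives $\operatorname{Var}V_m\le2^{-m}$. Therefore, for all $n$ and $L$,
$$E\sup_{m\ge L,\ \sigma_m\in T}V_m\le\sup_{m\ge L,\ \sigma_m\in T}P(U(\sigma_m))^{1/2}+\sum_{m\ge L}2^{-m/2}. \tag{6.2}$$

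Suppose $T$ has no infinite branch. For $\eta>0$, the set $\{\sigma\in T:P(U(\sigma))\ge\eta\}$ is a finitely branching subtree, hence finite by König's lemma. So the right side of (6.2) tends to $0$ as $L\to\infty$. Only finitely many functions have $m<L$, and the finite partition criterion shows that $\mathscr F_T$ is $P$-Donsker.

Suppose instead that $T$ has an infinite branch $(a_1,a_2,\dots)$. Under $P$, let $x$ be uniform and $y=0^{a_1}10^{a_2}1\cdots$. For the infinitely many $m$ with $\sigma_m$ on the branch,
$$E\sup_{f\in\mathscr G_m}|G_P(f)|=(2/\pi)^{1/2}(1-2^{-m})^{1/2}\ge1/2 .$$
But the members of $\mathscr G_m$ tend uniformly to $0$. If $G_P$ had a bounded, continuous version on $\mathscr F_T$, its supremum would be integrable, and these expectations would tend to $0$ by dominated convergence. Thus $\mathscr F_T$ is not $P$-Donsker. □
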